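\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\title{A Short Convergence Proof for Data-Driven Policy Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Baheri (2023), which says that a policy refined against worst-case counterexamples converges to a safe policy. Read literally, the theorem is false, and we give one-dimensional counterexamples. We prove a corrected version by a single chain of four inequalities. On a compact parameter space with equicontinuous robustness, every limit policy is safe provided that each counterexample is repaired in the limit. This condition is also necessary, and nothing else is asked of the learning algorithm. The same chain gives vanishing regret for constrained and penalized updates, convergence of the whole sequence when the optimal safe policy is unique, and finite termination when repairs have a margin. The argument streamlines the classical convergence proof for semi-infinite programming.
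\end{abstract}

\section{Introduction}

A reinforcement learning (RL) policy that earns a high reward can still be unsafe in some of the environments it will meet. A natural remedy is to search for such an environment, retrain the policy against it, and repeat. In a safety-critical application, one needs to know whether repairing the failures that were found also removes those that were never found.

Loops of this kind are familiar from abstraction refinement \citep{clarke} and inductive synthesis \citep{solar}. \citet{baheri} studies one in which Bayesian optimization (BO) finds the counterexamples and inverse RL (IRL) performs the repair. Theorem~1 of that paper asserts convergence to a policy satisfying the safety specification. Its proof argues that robustness is nondecreasing, invokes compactness and continuity to obtain a convergent subsequence, and goes on to claim vanishing regret. However, a nondecreasing sequence of negative robustness values can have a negative limit. We show that this happens for the update rule given in that paper.

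Correct results of the same type have long been known in optimization. They go back to the cutting-plane method \citep{kelley} and to the algorithm of \citet{bf} for infinitely many constraints, which is the closest earlier work. \citet{mb} prove convergence by a packing argument. \citet[Lemma~2]{hpt} give a short proof that compares pairs of late iterates by an $\epsilon$--$\delta$ argument and then cites a continuity theorem for the worst-case value function. \citet[proof of Theorem~9]{bt} use Lipschitz estimates and set limits to show that the generated constraints determine the worst-case value at a cluster point. \citet{bls} connect this line of work to counterexample-guided repair and give examples of non-termination.

This paper contributes a shorter route to the safety of the limit. We test the limit policy itself on each counterexample. We then apply the standard estimate, familiar from empirical risk minimization, that a minimizer of one function is a $2\delta$-minimizer of any function uniformly within $\delta$ of it. The proof needs no monotonicity, no comparison between pairs of iterates, no packing bound, no limit of environments, and no worst-case value function. Its ingredients are classical, and the classical proofs are already short, so the gain over them is one of economy rather than a new principle.

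We do not prove the original statement word for word, because it is false. We make its continuity condition uniform over environments, give a precise meaning to refinement ``using'' the counterexamples, and conclude that every limit policy is safe. Theorem~4 shows that none of these three adjustments can simply be dropped. Theorems~2 and~3 give conditions for convergence to a single safe policy.

\section{Problem Formulation and Methodology}

We keep the notation of \citet{baheri}. Policies $\pi(a|s;\theta)$ depend continuously on a parameter $\theta\in\Theta$, so convergence of parameters implies convergence of policies. The real number $g(\theta;e)$ is the robustness of $\theta$ with respect to the specification $\varphi$ in the environment $e\in\mathcal E$. The policies that satisfy $\varphi$ form the \emph{safe set}
\[
S=\{\theta\in\Theta:\ g(\theta;e)\ge 0\ \text{ for all } e\in\mathcal E\}.
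\]
We use compactness and continuity in the following form.
\begin{itemize}
\item[(A)] $\Theta$ is a compact metric space, and for each $\theta^*\in\Theta$,
\[
\sup_{e\in\mathcal E}|g(\theta;e)-g(\theta^*;e)|\to0\quad\text{as }\theta\to\theta^*.
\]
\end{itemize}
For compact $\Theta$, this holds if $g$ is Lipschitz in $\theta$ with a constant independent of $e$, as in Theorem~2 of \citet{baheri}. By uniform continuity, it also holds in the classical setting where $\mathcal E$ is a compact metric space and $g$ is jointly continuous. Assumption (A) itself requires no structure on $\mathcal E$.

\medskip
\noindent\textbf{Data-Driven Verification.} As in Eq.~(1) of \citet{baheri}, the BO step at iteration $k$ returns a worst-case environment $e_k$:
\begin{equation}\label{eq:bo}
g(\theta_k;e_k)\le g(\theta_k;e)\qquad\text{for all } e\in\mathcal E.
\end{equation}
If $g(\theta_k;e_k)\ge0$, then $\theta_k$ is safe and the loop stops. In that case we repeat $(\theta_k,e_k)$ forever, so that every run is an infinite sequence. Otherwise $e_k$ is a counterexample. We write $C=\{e_1,e_2,\dots\}$.

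\medskip
\noindent\textbf{Policy Refinement.} The IRL step may produce $\theta_{k+1}$ by any rule. We say that it \emph{repairs the counterexamples} if
\begin{equation}\tag{R}
\liminf_{j\to\infty}g(\theta_j;e)\ge0\qquad\text{for each fixed } e\in C.
\end{equation}
This concerns only environments that BO has returned. It requires no rate, no uniformity over $C$, and no exact repair at any finite time.

The main example is the constrained update in Eq.~(4) of \citet{baheri}. We read its constraint as a threshold $\rho\ge0$ on the robustness in the counterexamples collected so far:
\begin{equation}\label{eq:hard}
\theta_{k+1}\in\operatorname*{argmax}_{\theta\in\Theta}J(\theta)
\quad\text{subject to}\quad g(\theta;e_i)\ge\rho\quad(1\le i\le k),
\end{equation}
where $J$ is the expected cumulative reward. Every run of this update satisfies (R), since $g(\theta_j;e_i)\ge0$ for all $j>i$.

A second example acts through the reward, as IRL does. Let $v=\max\{0,-g\}$ be the violation, fix a weight $0<w\le\infty$, and set
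\begin{equation}\label{eq:soft}
\theta_{k+1}\in\operatorname*{argmax}_{\theta\in\Theta}\Big[J(\theta)-w\sum_{i=1}^k v(\theta;e_i)\Big].
\end{equation}
Here $J$ may include an entropy bonus. With the convention $\infty\cdot0=0$, the case $w=\infty$ is \eqref{eq:hard} with $\rho=0$. In both updates, $k=0$ gives the initial optimized policy $\theta_1$.

\section{Theoretical Results}

We establish four results:
\begin{enumerate}
\item the Convergence Theorem, which is the corrected main theorem;
\item the Vanishing Regret Theorem, which identifies the limit policies as optimal;
\item the Finite Termination Theorem, for repairs with a positive margin;
\item the Necessity Theorem, which shows why the original statement must be adjusted.
\end{enumerate}
A \emph{limit policy} is the limit of a convergent subsequence of $(\theta_k)$.

\medskip
\noindent\textbf{Theorem 1. (Convergence of Policy Refinement).}
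\textit{Assume (A) and \eqref{eq:bo}. If the refinement satisfies (R), then limit policies exist and all of them satisfy $\varphi$. Conversely, if all limit policies satisfy $\varphi$, then (R) holds.}

\medskip
\noindent\textbf{PROOF.} Limit policies exist by compactness. Let $\theta^*$ be one, and put $\delta_k=\sup_{e}|g(\theta_k;e)-g(\theta^*;e)|$. For every $k$ and every $e\in\mathcal E$,
\begin{equation}\label{eq:chain}
0\ \le\ g(\theta^*;e_k)\ \le\ g(\theta_k;e_k)+\delta_k\ \le\ g(\theta_k;e)+\delta_k\ \le\ g(\theta^*;e)+2\delta_k .
\end{equation}
The first inequality follows from (R), because $g(\theta^*;e_k)$ is a subsequential limit of $(g(\theta_j;e_k))_j$. The third is \eqref{eq:bo}, and the other two follow from the definition of $\delta_k$. By (A), $\inf_k\delta_k=0$. Hence $g(\theta^*;e)\ge0$.

For the converse, fix $e\in C$. By compactness, choose a subsequence along which $g(\theta_j;e)$ tends to its lower limit and $\theta_j$ converges, say to $\theta^*$. That lower limit is $g(\theta^*;e)\ge0$. $\blacksquare$

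\medskip
The converse shows that no weaker hypothesis on the refinement can give the same conclusion. Since every subsequence of $(\theta_k)$ has a further subsequence converging to a point of $S$, we also get $\operatorname{dist}(\theta_k,S)\to0$. The robustness values converge too, as the original proof claims. Indeed, in a run that never stops, \eqref{eq:chain} gives $-\delta_k\le g(\theta_k;e_k)<0$ for each limit policy, and the same subsequence argument gives $g(\theta_k;e_k)\to0$.

The proof tolerates inexact verification. Suppose that a run never stops and that \eqref{eq:bo} is weakened to $g(\theta_k;e_k)\le\alpha\,g(\theta_k;e)+\eta_k$ for all $e$, where $0<\alpha\le1$ and $\eta_k\to0$. The chain becomes
\[
0\le\alpha\,g(\theta^*;e)+(1+\alpha)\delta_k+\eta_k,
\]
and safety follows along the subsequence converging to $\theta^*$. This covers the relative-accuracy verifier of \citet{hpt}, who also show that arbitrary counterexamples do not suffice.

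\medskip
\noindent\textbf{Theorem 2. (Vanishing Regret).}
\textit{Assume (A) and \eqref{eq:bo}. Let $J$ be continuous, let $S\neq\emptyset$, and put $J^*=\max_S J$. For the update \eqref{eq:soft} with any fixed $0<w\le\infty$, every limit policy is safe and has reward $J^*$, and the regret $J^*-J(\theta_k)$ tends to $0$. If $J$ has a unique maximizer on $S$, the whole sequence $(\theta_k)$ converges to it.}

\medskip
\noindent\textbf{PROOF.} The set $S$ is closed and the objective in \eqref{eq:soft} is upper semicontinuous, so all the maxima exist. An optimal safe policy pays no penalty. Comparing it with $\theta_{k+1}$ gives, at every update,
\begin{equation}\label{eq:compare}
0\le w\sum_{i=1}^k v(\theta_{k+1};e_i)\le J(\theta_{k+1})-J^*.
\end{equation}
If the loop stops, its last policy is therefore safe and optimal, and we are done.

Otherwise, let $\theta^*$ be a limit policy. For $w=\infty$, it is safe by Theorem~1. For $w<\infty$, keep the first $m$ terms of the sum in \eqref{eq:compare}, pass to the limit $\theta^*$, and let $m\to\infty$. This gives $\sum_i v(\theta^*;e_i)<\infty$, so $v(\theta^*;e_k)\to0$. The last three inequalities of \eqref{eq:chain} do not use (R), and they yield
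\[
-v(\theta^*;e_k)\le g(\theta^*;e_k)\le g(\theta^*;e)+2\delta_k\qquad\text{for all } e\in\mathcal E .
\]
Letting $k\to\infty$ along the subsequence converging to $\theta^*$ shows again that $\theta^*$ is safe.

Safety gives $J(\theta^*)\le J^*$, and \eqref{eq:compare} gives the reverse inequality. Thus every subsequence of $(\theta_k)$ has a further subsequence converging to an optimal safe policy. Both remaining claims follow. $\blacksquare$

\medskip
For $w=\infty$, this is the conclusion of \citet{bf}, and it supplies the regret claim of \citet{baheri}. Penalties have also been combined with constraint generation before, for instance by \citet{bt}, who increase the weight adaptively. In \eqref{eq:soft} a fixed weight is enough because the penalties accumulate.

\medskip
\noindent\textbf{Theorem 3. (Finite Termination).}
\textit{Assume (A) and \eqref{eq:bo}, and fix $\rho>0$. If every update returns a policy satisfying the constraints in \eqref{eq:hard}, then the loop stops at a safe policy after finitely many iterations.}

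\medskip
\noindent\textbf{PROOF.} Otherwise $g(\theta_k;e_k)<0$ for all $k$. A limit policy $\theta^*$ satisfies all the constraints by continuity, so
\[
\rho\le g(\theta^*;e_k)\le g(\theta_k;e_k)+\delta_k\le\delta_k\qquad\text{for all }k.
\]
This contradicts $\inf_k\delta_k=0$. $\blacksquare$

\medskip
Such updates exist whenever some policy has robustness at least $\rho$ in every environment. Tightening constraints to reach feasibility in finite time is a known device \citep{mitsos}.

\medskip
\noindent\textbf{Theorem 4. (Necessity of the Adjustments).}
\textit{Each of the following occurs in an instance where $\Theta$ is a compact interval, a safe policy exists, verification is exact, and both $\min_e g(\cdot\,;e)$ and every $g(\cdot\,;e)$ are continuous.}
\begin{enumerate}
\item[(a)] \textit{(A) holds, but the entropy-regularized update in Eq.~(3) of \citet{baheri} converges to an unsafe policy.}
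\item[(b)] \textit{(A) holds and each update repairs the latest counterexample, but no limit policy is safe.}
\item[(c)] \textit{(A) fails, and update \eqref{eq:hard} with $\rho=0$ converges to an unsafe policy.}
\item[(d)] \textit{(A) holds, but update \eqref{eq:hard} with $\rho=0$ has two distinct limit policies.}
\end{enumerate}

\noindent\textbf{PROOF.} (a) Take one environment and one decision between a safe action with reward $1$ and an unsafe action with reward $0$. Let $\theta\in[0,1]$ be the probability of the unsafe action, let $g=-\theta$, and start at $\theta_1=1$. Then $S=\{0\}$. The objective of the cited update is
\[
\mathbb E[\mathcal R]-\lambda\,\mathbb E[\log\pi]=1-\theta+\lambda H(\theta),
\]
where $\lambda>0$ and $H$ is the binary entropy. Minimizing it, as printed there, gives $\theta=1$. Maximizing it, as presumably intended, gives $\theta=1/(1+\exp(1/\lambda))>0$. Either way, robustness is nondecreasing and the policy is constant and unsafe from $k=2$ on.

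In the remaining examples $\Theta=[l,u]$. The policy $\theta$ draws two independent actions from $\{l,u\}$, each with mean $\theta$, so distinct parameters give distinct policies. Rewarding the first action gives $J=\theta$, and rewarding the product of the two gives $J=\theta^2$.

(b) Let $\Theta=[-1,1]$, $\mathcal E=\{-1,1\}$, $g(\theta;e)=\frac12-e\theta$ and $J=\theta^2$. Then $S=[-\frac12,\frac12]$. Start at $\theta_1=1$, and maximize $J$ subject only to $g(\theta;e_k)\ge0$. If $\theta_k=\pm1$, then $e_k=\theta_k$ and $\theta_{k+1}=-\theta_k$. The run alternates between two unsafe policies.

(c) Let $\Theta=[-1,1]$, $\mathcal E=[0,1]$, $J=\theta$, and
\[
g(\theta;0)=-(1+\theta),\qquad
g(\theta;e)=-(1+\theta)\min\{1,\max\{0,2\theta/e-1\}\}\quad(e>0).
\]
Then $\min_e g(\theta;e)=-(1+\theta)$ and $S=\{-1\}$. For $\theta_k>0$, the choice $e_k=\theta_k$ satisfies \eqref{eq:bo} and adds the constraint $\theta\le\theta_k/2$. Hence $\theta_k=2^{1-k}\to0\notin S$. Since (R) holds, (A) must fail by Theorem~1. The same halving appears in the example of \citet{hpt}, where it is caused by inexact verification.

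(d) Let $\Theta=\mathcal E=[-2,3]$, $J=\theta^2$, and
\[
g(\theta;e)=1-\theta^2+(\theta-e)^2=1-2\theta e+e^2 .
\]
Then $S=[-1,1]$, and \eqref{eq:bo} forces $e_k=\theta_k$. Put $h(x)=(x+1/x)/2$. For $x>1$ we have $1<h(x)<x$, and the iterates of $h$ decrease to its fixed point $1$.

Suppose the current feasible set is $[-b,a]$ with $a,b>1$, as it is initially. The update selects an endpoint of largest absolute value, which is unsafe. The new constraint replaces $a$ by $h(a)$ if $a$ was selected, and $b$ by $h(b)$ otherwise. The feasible set thus keeps its form, and the loop never stops. If only one side were selected from some time on, its absolute value would tend to $1$ and fall below that of the other side, a contradiction. Both sides are therefore selected infinitely often, and both $1$ and $-1$ are limit policies. $\blacksquare$

\medskip
Parts (a) and (b) show that merely using the counterexamples does not ensure safety, even when robustness never decreases. Part (c) shows that plain continuity cannot replace (A). Part (d) shows that convergence to a single policy needs a further condition, such as the uniqueness in Theorem~2 or the margin in Theorem~3.

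\section{Conclusions and Future Directions}

The convergence theorem of \citet{baheri} fails as written, but its corrected form follows from the single chain \eqref{eq:chain}. Under compactness and equicontinuity, a limit policy that passes all the worst-case counterexamples is safe in every environment. The same chain accounts for regret, finite termination and inexact verification. Like the original analysis, ours treats BO as an optimization oracle. A natural next step is to combine \eqref{eq:chain} with finite-sample guarantees for particular BO and IRL methods, in order to bound the number of simulations needed for a given level of safety.

\end{document}
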